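\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,left=2.7cm,right=2.7cm,top=2.5cm,bottom=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}

\begin{document}
\title{\bf A short proof of the stable reconstruction guarantees for enhanced total variation minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An, Wu and Yuan established three stable reconstruction theorems for the enhanced total variation (TV) model, two for non-adaptive measurements and one for variable-density Fourier measurements. Their proofs depend on the theorem of Cohen, DeVore, Petrushev and Xu on Haar coefficients and, in the Fourier case, on the restricted isometry property of bounded orthonormal systems. We prove all three theorems without these tools. For non-adaptive measurements we sum the Haar coefficients one scale at a time, which takes only the triangle inequality. For Fourier measurements, a summation by parts and a union bound replace both the wavelet analysis and the restricted isometry theory. The argument also removes a hypothesis on the image, needs fewer Fourier samples, and gives an error bound that is linear in the noise level with an absolute constant.
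\end{abstract}

\textbf{Keywords:} total variation, image reconstruction, stability, Sobolev inequality, difference-of-convex regularization

\medskip
\textbf{AMS subject classifications.} 94A08, 94A20, 68U10

\section{Introduction}
Total variation (TV) regularization, introduced by Rudin, Osher and Fatemi \cite{ROF}, is a standard way to recover an image $\bar X\in\C^{N\times N}$ from linear measurements
\begin{equation}\label{equ:data}
y=\cM\bar X+e\in\C^m,\qquad \|e\|_2\le\tau .
\end{equation}
To reduce the loss of contrast that it causes, An, Wu and Yuan \cite{AWY} applied their springback penalty \cite{springback} to the image gradient. For $\alpha>0$, their \emph{enhanced TV model} is
\begin{equation}\label{equ:model}
\min_{X\in\C^{N\times N}}\ \cR_\alpha(X):=\|\nabla X\|_1-\frac{\alpha}{2}\|\nabla X\|_2^2
\quad\text{s.t.}\quad\|\cM X-y\|_2\le\tau .
\end{equation}
The main results of \cite{AWY} are three error bounds for this model, Theorems 3.1--3.3 there. We give short, self-contained proofs of all three, and we keep their numbering.

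\subsection{A Sobolev view of the enhanced TV model}
Let $V$ be the reconstruction error. Comparing two values of $\cR_\alpha$ bounds $\|\nabla V\|_1+\frac\alpha2\|\nabla V\|_2^2$ in terms of $\|V\|_2$. What is needed from the measurements is a bound in the opposite direction,
\begin{equation}\label{equ:view}
\|V\|_2\le C\|\cM V\|_2+\epsilon\|\nabla V\|_1\quad\text{for all }V,
\end{equation}
with $\epsilon$ small. This is a \emph{strong Sobolev inequality} in the sense of Needell and Ward \cite{NW}.

They derived it from a deep theorem of Cohen, DeVore, Petrushev and Xu \cite{CDPX}: the $k$th largest Haar coefficient of a mean-zero image $V$ is $O(\|\nabla V\|_1/k)$. But the recovery proofs need only the sum of these bounds over $k$, and the summation costs a logarithm. Counting the dyadic scales costs the same logarithm, and on a single scale the estimate is elementary.

\subsection{Contributions}
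Recall that a linear operator $\cA$ has the \emph{restricted isometry property} (RIP) of order $k$ and level $\delta\in(0,1)$ if
\[
(1-\delta)\|z\|_2^2\le\|\cA z\|_2^2\le(1+\delta)\|z\|_2^2
\]
whenever $z$ has at most $k$ nonzero entries. We simplify the analysis of \cite{AWY} in three places.
\begin{itemize}
\item We prove the strong Sobolev inequality for RIP measurements in a few lines (Lemma \ref{lem:haar} and Proposition \ref{prop:sobolev}). The theorem of \cite{CDPX}, on which all three proofs in \cite{AWY} depend, is not used.
\item Theorem \ref{thm:2} follows by substituting \eqref{equ:view} into the cone constraint on $\nabla V$. That constraint is never transferred to the wavelet domain. Hence we need no count of the wavelets that meet an edge, no classical Sobolev inequality, and no analogue of the multi-parameter Proposition 3.1 of \cite{AWY}.
\item For Fourier measurements we prove \eqref{equ:view} directly. This avoids the Fourier--Haar coherence estimate of \cite{KW} and the chaining argument behind the RIP of bounded orthonormal systems \cite{RV}.
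\end{itemize}
Apart from the orthonormality of the Haar and Fourier bases, the only result quoted in the proofs is Hoeffding's inequality, and it is needed only for Theorem \ref{thm:3}.

\subsection{Related works}
The closest earlier works are \cite{AWY} and the two papers on the TV model that it follows, by Needell and Ward \cite{NW} and by Krahmer and Ward \cite{KW}. For the TV model, Adcock, Dexter and Xu \cite{ADX} lowered the number of Fourier samples from $s\log^3(s)\log^5(N)$ to $s\log^2(s)\log^4(N)$. Recent work on non-convex variants of TV still imports the strong Sobolev inequality from \cite{NW}; see \cite[Lemma 2.5]{LCGHY}.

Our ingredients are classical. Lemma \ref{lem:haar} is a discrete form of the embedding $BV\subset B^1_{1,\infty}$. Lemma \ref{lem:rip} is the block argument of Cand\`es, Romberg and Tao \cite{CRT2}. The cone constraint \eqref{equ:cone} is from \cite{AWY}, and our gradient estimate in Theorem \ref{thm:1} condenses the computation there. The relation between the Fourier transforms of an image and of its gradient was used in \cite{CRT1,Poon,ADX}, and Siegel \cite{Siegel} analyzed Fourier sampling of Besov classes without wavelets.

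The proof of Lemma \ref{lem:sampling} combines Maurey's empirical method \cite{Pisier} with the comparison of level sets in the margin bounds of Schapire, Freund, Bartlett and Lee \cite{SFBL}. Decompositions by amplitude also appear in \cite{Bourgain,HR}, and stronger two-sided estimates of this type are proved by longer arguments in \cite{BDJR,BIK}. Here a one-sided estimate with a crude constant is enough, so each amplitude can be treated separately.

\subsection{Outline}
Section \ref{sec:prelim} fixes notation and proves two elementary lemmas. Section \ref{sec:main} states the results and compares them with those of \cite{AWY}. Section \ref{sec:proofs} contains the proofs, and Section \ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
Throughout, $N=2^n$, the numbers $n$ and $s$ are positive integers, and $\log$ has base $2$. Norms of arrays are entry-wise. We write $z_S$ for $z$ with its entries outside $S$ set to zero, and $z_s$ for a best $s$-term approximation of $z$. The symbols $\lesssim$ and $\gtrsim$ hide \emph{absolute} constants only. We abbreviate
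\[
\sigma:=\|\nabla\bar X-(\nabla\bar X)_s\|_1,\qquad
\cE:=\sqrt{\frac{\sqrt s}{\alpha}\,\tau+\frac{1}{\alpha}\,\sigma},\qquad
\lambda:=\sqrt{s\log(N)}\ge1 .
\]
For an RIP level $\delta$ put $a:=\sqrt{1-\delta}$ and $b:=\sqrt{1+\delta}$, so that $a+b\le2$. If $\delta<0.6$, then $2a>b$ and $a+b>1.8$, and the constants of \cite{AWY} are
\begin{equation}\label{equ:K}
K_1:=\frac{3}{2a-b},\qquad K_2:=\frac{bK_1+1}{4}=\frac{a+b}{2(2a-b)}\ge1 .
\end{equation}

\subsection{Gradients and TV semi-norms}
The gradient $\nabla X=(X_x,X_y)$ consists of the $2N(N-1)$ differences $(X_x)_{u,v}=X_{u+1,v}-X_{u,v}$ and $(X_y)_{u,v}=X_{u,v+1}-X_{u,v}$, and $\|\nabla X\|_1$ is the anisotropic TV semi-norm. Each pixel enters at most four differences, so the Cauchy--Schwarz inequality gives
\begin{equation}\label{equ:trivial}
\|\nabla X\|_2\le\sqrt8\,\|X\|_2,\qquad\|\nabla X\|_1\le\sqrt2\,N\|\nabla X\|_2 .
\end{equation}

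\subsection{Haar wavelet system}
For $0\le j<n$, divide the pixels into $4^j$ dyadic squares of side $2\ell=N/2^j$. Each square supports three \emph{wavelets of scale $j$}. They take the values $\pm1/(2\ell)$ on its four quadrants, with the signs
\[
\begin{pmatrix}+&+\\-&-\end{pmatrix},\qquad
\begin{pmatrix}+&-\\-&+\end{pmatrix},\qquad
\begin{pmatrix}+&-\\+&-\end{pmatrix}.
\]
Together with the constant image $1/N$, the wavelets form an orthonormal basis. We write $\cH X$ for the coefficients of $X$ in this basis.

\begin{lemma}\label{lem:haar}
For every image $V$ and every $j$, we have $\sum_{h\text{ of scale }j}|\langle V,h\rangle|\le\|\nabla V\|_1$.
\end{lemma}
\begin{proof}
Let $h$ be one of the first two wavelets on a square $Q$. Pairing the upper and lower halves of $Q$ gives $|\langle V,h\rangle|\le\frac1{2\ell}\sum|V_{u+\ell,v}-V_{u,v}|$. Each column of $Q$ contributes $\ell$ terms, and each term is at most the variation of $V$ along that column of $Q$. So $|\langle V,h\rangle|$ is at most half the $\ell_1$-norm of the differences $V_x$ inside $Q$. The third wavelet obeys the same bound with $V_y$. Now sum over the disjoint squares.
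\end{proof}

\subsection{Discrete Fourier system}
For $\omega\in\{-N/2+1,\dots,N/2\}^2$, let $\varphi_\omega(u,v)=N^{-1}\exp(2\pi i(\omega_1u+\omega_2v)/N)$. These images form an orthonormal basis. We put $(\cF X)_\omega=\langle X,\varphi_\omega\rangle$ and $[\omega]=\max(1,|\omega_1|,|\omega_2|)$.

\begin{lemma}\label{lem:fourier}
For $\omega\neq0$, the coefficient $(\cF V)_\omega$ is a linear form in $\nabla V$ whose coefficients have modulus at most $1/(2[\omega])$.
\end{lemma}
\begin{proof}
By symmetry assume $|\omega_1|=[\omega]$. Let $\zeta_j=\exp(-2\pi i\omega_j/N)$ and $G_u=\zeta_1+\dots+\zeta_1^u$. Then $G_N=0$ and $|G_u|\le1/|\sin(\pi\omega_1/N)|\le N/(2[\omega])$. Summation by parts gives
\[
(\cF V)_\omega=\frac1N\sum_{u,v=1}^NV_{u,v}\zeta_1^u\zeta_2^v=-\frac1N\sum_{u=1}^{N-1}\sum_{v=1}^N(V_x)_{u,v}\,G_u\zeta_2^v .\qedhere
\]
\end{proof}

\section{Main results}\label{sec:main}
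We begin with an explicit form of the strong Sobolev inequality of \cite{NW}.

\begin{proposition}\label{prop:sobolev}
Let $0\le J\le n$ and $k\ge1$ be integers. If $\cB\cH^*$ has the RIP of order $4^J+k$ and level $\delta<1$, then every image $V$ satisfies
\[
\sqrt{1-\delta}\,\|V\|_2\le\|\cB V\|_2+\frac{2(n-J)}{\sqrt k}\|\nabla V\|_1 .
\]
\end{proposition}

In the theorems, $\bar X$ is an arbitrary image and $y$ is as in \eqref{equ:data}. We call an image $\hat X$ \emph{admissible} if
\[
\|\cM\hat X-y\|_2\le\tau\quad\text{and}\quad\cR_\alpha(\hat X)\le\cR_\alpha(\bar X).
\]
The theorems of \cite{AWY} concern minimizers of \eqref{equ:model}, and every minimizer is admissible.

\subsection{Reconstruction from non-adaptive linear RIP measurements}
Let $\cA,\cA':\C^{(N-1)\times N}\to\C^{m_1}$ and $\cB:\C^{N\times N}\to\C^{m_2}$ be linear. Let $\cA^0X$ and $\cA_0X$ be the values of $\cA$ on $X$ with its first row, respectively its last row, deleted, and likewise for $\cA'$. The concatenation $[\cA,\cA']$ maps $(Y,Z)$ to $\cA Y+\cA'Z$. (The proof is unchanged if it is read as the pair $(\cA Y,\cA'Z)$.)

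\begin{theorem}\label{thm:1}
Let $s\le N^2$. Suppose that $[\cA,\cA']$ has the RIP of order $5s$ and level $\delta<0.6$, and that $\cB\cH^*$ has the RIP of order $2s+1$ and level $\delta'<1$. Let
\[
\cM X=\left(\cA^0X,\ \cA_0X,\ \cA'^0X^{\rm T},\ \cA'_0X^{\rm T},\ \cB X\right).
\]
If $\hat X$ is admissible and $\alpha\|\nabla\hat X\|_2\le\sqrt s/(2K_2)$, then
\begin{equation}\label{equ:gradient}
\|\nabla\bar X-\nabla\hat X\|_2\le4\cE,\qquad
\|\nabla\bar X-\nabla\hat X\|_1\le10\sqrt s\,\cE+2\sigma,
\end{equation}
and
\begin{equation}\label{equ:bound1}
\|\bar X-\hat X\|_2\le\frac{2}{\sqrt{1-\delta'}}\left[\log\left(\frac{N^2}{s}\right)\left(10\,\cE+\frac{2\sigma}{\sqrt s}\right)+\tau\right].
\end{equation}
\end{theorem}

As in \cite{AWY}, the constants stay bounded as $\delta\to0.6$. With an RIP of higher order, $\cM$ needs no special structure.

\begin{theorem}\label{thm:2}
Suppose that $\cM\cH^*$ has the RIP of order $Cs\log^3(N)$ and level $\delta<0.6$, where $C=3\cdot10^4$. If $\hat X$ is admissible and
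\begin{equation}\label{equ:alpha}
\alpha\|\nabla\hat X\|_2\le\sqrt{48s\log(N)},
\end{equation}
then
\begin{equation}\label{equ:linear}
\|\bar X-\hat X\|_2\lesssim\tau+\frac{\sigma}{\sqrt{s\log(N)}} .
\end{equation}
If, in addition, $\hat X$ is a minimizer of \eqref{equ:model} or $\alpha\tau\le N^2\sqrt s$, then
\begin{equation}\label{equ:bound2}
\|\bar X-\hat X\|_2\lesssim N\cE .
\end{equation}
\end{theorem}

\begin{remark}\label{rem:N}
The bound \eqref{equ:bound2} for minimizers is \cite[Theorem 3.2]{AWY}. There the factor $N$ is absorbed into the symbol $\lesssim$. The explicit bound, in the last display of \cite[Section 4.3]{AWY}, is
\[
\sqrt{\frac{64N^2\sqrt{6s\log(N)}\,K_1}{\alpha K_2}\,\tau+\frac{8N^2}{\alpha}\,\sigma},
\]
which is at least $N\cE$. Section \ref{sec:discussion} shows that the factor cannot be dropped. Our hypotheses are weaker than those of \cite{AWY}, where the right-hand side of \eqref{equ:alpha} is divided by $K_2\ge1$ and $\bar X$ must have mean zero or a zero pixel.
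\end{remark}

\subsection{Reconstruction from variable-density Fourier measurements}
Fix an absolute constant $C_0>0$. As in \cite{KW,AWY}, draw frequencies $\Omega=(\omega^1,\dots,\omega^m)$ independently from the probability distribution
\[
\eta(\omega)=C_N\min\left(C_0,\frac1{\omega_1^2+\omega_2^2}\right).
\]
With the weights $\rho_j=\eta(\omega^j)^{-1/2}$, define
\begin{equation}\label{equ:fourierM}
(\cM X)_j=m^{-1/2}\rho_j\,(\cF X)_{\omega^j},\qquad j=1,\dots,m.
\end{equation}
If $y_0$ denotes the noisy Fourier samples and $y=m^{-1/2}\rho\circ y_0$ (entry-wise product), then the constraint in \eqref{equ:model} is the weighted constraint $\|\rho\circ(\cF_\Omega X-y_0)\|_2\le\tau\sqrt m$ of \cite{AWY}.

\begin{theorem}\label{thm:3}
There is an absolute constant $C$ with the following property. If $\xi>0$ and
\begin{equation}\label{equ:m}
m\ge Cs\log^2(N)\left(\log(2s\log N)\log^2(N)+\xi\right),
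\end{equation}
then, with probability exceeding $1-\exp(-\xi)$, both conclusions of Theorem \ref{thm:2} hold for the operator \eqref{equ:fourierM}. They hold simultaneously for all $\bar X,e,\tau,\alpha$ and all admissible $\hat X$ satisfying \eqref{equ:alpha}.
\end{theorem}

\begin{remark}
Let $s\ge2$ and $s\gtrsim\log(N)$, and take $\xi=c\log^3(s)\ln(N)$ for a constant $c$. Then the failure probability is below $N^{-c\log^3(s)}$, and \eqref{equ:m} asks for $m\gtrsim s\log(s)\log^4(N)+s\log^3(s)\log^3(N)$. This follows from $m\gtrsim s\log^3(s)\log^5(N)$, so Theorem \ref{thm:3} contains \cite[Theorem 3.3]{AWY}.
\end{remark}

\subsection{Further discussion}\label{sec:discussion}
The following observations explain the form of the statements. They are not used in the proofs.

\medskip
\noindent\textbf{Admissible images.} If $\ker\cM$ contains a non-constant image $U$, as it does when $m\le N^2-2$, then $\cR_\alpha(\bar X+tU)\to-\infty$ as $t\to\infty$, and \eqref{equ:model} has no minimizer. Statements about admissible images remain meaningful in this case. For example, they cover minimizers over the feasible images with intensities in $[0,1]$, provided $\bar X$ is such an image.

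\medskip
\noindent\textbf{The factor $N$ in Theorem \ref{thm:2}.} Let $k$ be the required RIP order, let $q=\lceil\sqrt{32k}\,\rceil$, and assume $q\le N/2$. Take $\alpha=1$, $\varphi=\varphi_{(q,0)}$, and $\bar X=c\varphi$, where $c\ge N^2/(2\pi q)$ is chosen so that the entries of $\bar X_x$ have modulus one. Then $\bar X$ has mean zero and $\sigma\le N^2$. For $0<\mu<1$, put
\[
\cM X=X-(1-\mu)\langle X,\varphi\rangle\varphi,\qquad y=\cM\bar X/2,\qquad\tau=\mu c/2 .
\]
Every Haar basis image has $\|\nabla h\|_1\le8$, so $|\langle h,\varphi\rangle|\le4/q$ by Lemma \ref{lem:fourier}. Since $16k/q^2\le1/2$, the operator $\cM\cH^*$ has the RIP of order $k$ and level $1/2$.

The feasible set is compact and contains $0$. As $\mu\to0$, it shrinks to the disc $\{t\bar X:|t-\frac12|\le\frac12\}$, on which $\cR_1(t\bar X)=N(N-1)(|t|-|t|^2/2)$ is positive except at $t=0$. Hence the minimizers tend to $0$, and for small $\mu$ they satisfy the condition on $\alpha$ in \cite{AWY}. The error tends to $c$, while $\cE\to\sqrt\sigma\le N$. So the factor in front of $\cE$ must be at least $N/(2\pi q)$. For fixed $s$, this is of order $N/\log^{3/2}(N)$.

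\medskip
\noindent\textbf{The constant in Theorem \ref{thm:3}.} Here, too, the factor in front of $\cE$ cannot be absolute. Fix $K_2$, and take $\bar X=0$, $y=0$, $\alpha=1$, and $\tau=\lambda/K_2$ with $N$ large. As $m\to\infty$, the probability that $\frac12\|X\|_2\le\|\cM X\|_2\le2\|X\|_2$ for all $X$ tends to one. On this event a minimizer $\hat X$ exists, and a one-pixel image of height $\tau/2$ shows that $\cR_1(\hat X)<0$. Scaling $\hat X$ up would lower $\cR_1$, so the constraint is active and $\tau/2\le\|\hat X\|_2\le2\tau$. Thus $\|\nabla\hat X\|_2\le\sqrt{48}\,\lambda/K_2$, but $\|\hat X\|_2/\cE\ge\log^{1/4}(N)/(2\sqrt{K_2})$.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Proposition \ref{prop:sobolev}}

\begin{lemma}\label{lem:rip}
Let $S$ be an index set, and let $\cA$ have the RIP of order $|S|+k$ and level $\delta<1$. For any $z$, with $r=\|z_{S^c}\|_1/\sqrt k$,
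\[
a\|z_S\|_2\le\|\cA z\|_2+br,\qquad a\|z\|_2\le\|\cA z\|_2+(a+b)r .
\]
\end{lemma}
\begin{proof}
Split $S^c$ into blocks $S_1,S_2,\dots$ of size $k$ (the last may be shorter), in order of decreasing modulus of the entries of $z$. Then $\|z_{S_{j+1}}\|_2\le\|z_{S_j}\|_1/\sqrt k$, so $\sum_{j\ge2}\|z_{S_j}\|_2\le r$. For $T=S\cup S_1$, the RIP gives $a\|z_T\|_2\le\|\cA z_T\|_2\le\|\cA z\|_2+br$. Finally, $\|z_S\|_2\le\|z_T\|_2$ and $\|z\|_2\le\|z_T\|_2+r$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sobolev}]
Let $z=\cH V$, and let $S$ index the constant image and the wavelets of scales $j<J$. Then $|S|=4^J$, and $\|z_{S^c}\|_1\le(n-J)\|\nabla V\|_1$ by Lemma \ref{lem:haar}. Apply the second inequality of Lemma \ref{lem:rip} to $\cB\cH^*$, and use $a+b\le2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:1}}

\noindent\textbf{Cone and tube constraints.} This step applies to any $\cM$ and any admissible $\hat X$. Put $V=\hat X-\bar X$ and $g=\nabla V$, and let $S$ be the support of $(\nabla\bar X)_s$. Both images are feasible, so $\|\cM V\|_2\le2\tau$. Moreover,
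\[
\|g_{S^c}\|_1-\|g_S\|_1-2\sigma\le\|\nabla\hat X\|_1-\|\nabla\bar X\|_1
\le\frac\alpha2\left(\|\nabla\hat X\|_2^2-\|\nabla\hat X-g\|_2^2\right),
\]
by the triangle inequality and by $\cR_\alpha(\hat X)\le\cR_\alpha(\bar X)$. Expanding the square and using $\|g_S\|_1\le\sqrt s\|g_S\|_2$, we get
\begin{equation}\label{equ:cone}
\|g_{S^c}\|_1+\frac\alpha2\|g\|_2^2\le\sqrt s\,\|g_S\|_2+\alpha\|\nabla\hat X\|_2\|g\|_2+2\sigma .
\end{equation}
Adding $\|g_S\|_1\le\sqrt s\|g\|_2$ gives
\begin{equation}\label{equ:cone2}
\|g\|_1+\frac\alpha2\|g\|_2^2\le\left(2\sqrt s+\alpha\|\nabla\hat X\|_2\right)\|g\|_2+2\sigma .
\end{equation}

\noindent\textbf{Stable gradient reconstruction.} Arrange the entries of $g$ as $(V_x,V_y^{\rm T})$. Since $\cA V_x=\cA^0V-\cA_0V$ and $\cA'V_y^{\rm T}=\cA'^0V^{\rm T}-\cA'_0V^{\rm T}$, we have $\|[\cA,\cA']g\|_2\le2\|\cM V\|_2\le4\tau$. By \eqref{equ:K}, the hypothesis on $\alpha$ reads $\alpha\|\nabla\hat X\|_2\le\theta\sqrt s$, where $\theta=(2a-b)/(a+b)\le1/2$. Lemma \ref{lem:rip} with $k=4s$ gives
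\[
\|g_S\|_2+\theta\|g\|_2\le\frac{1+\theta}{a}\,4\tau+\frac{b+\theta(a+b)}{a}\cdot\frac{\|g_{S^c}\|_1}{2\sqrt s}
=\frac{12\tau}{a+b}+\frac{\|g_{S^c}\|_1}{\sqrt s}.
\]
Insert this into \eqref{equ:cone}. The terms $\|g_{S^c}\|_1$ cancel, leaving $\frac\alpha2\|g\|_2^2\le7\sqrt s\,\tau+2\sigma$. Hence $\|g\|_2\le4\cE$. By \eqref{equ:cone2}, $\|g\|_1\le\frac52\sqrt s\|g\|_2+2\sigma$, and \eqref{equ:gradient} follows.

\medskip
\noindent\textbf{Stable image reconstruction.} If $2s<N^2$, apply Proposition \ref{prop:sobolev} with $k=s$ and $J=\lfloor\frac12\log s\rfloor$, for which $n-J=\lceil\frac12\log(N^2/s)\rceil\le\log(N^2/s)$. Otherwise apply it with $k=1$ and $J=n$. In both cases $4^J+k\le2s+1$, and
\[
\sqrt{1-\delta'}\,\|V\|_2\le2\tau+2\log\left(\frac{N^2}{s}\right)\frac{\|g\|_1}{\sqrt s}.
\]
Together with \eqref{equ:gradient}, this proves \eqref{equ:bound1}.\qed

\subsection{Proof of Theorem \ref{thm:2}}\label{sec:proof2}
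Fix a wavelet $W$ of the finest scale. It has four nonzero entries $\pm\frac12$, and $\|\nabla W\|_2\ge1$. We use only two properties of $\cM$:
\begin{align}
\|V\|_2&\le11\|\cM V\|_2+\frac{\|\nabla V\|_1}{52\lambda}\quad\text{for all images }V,\label{equ:sobolev}\\
\|\cM W\|_2&\le\beta\quad\text{for some }0<\beta\lesssim N.\label{equ:W}
\end{align}
The first follows from Proposition \ref{prop:sobolev} with $J=0$ and $k=170^2sn^3$, because $170\sqrt{0.4}/2>52$. The second holds with $\beta=2$ by the RIP.

\medskip
\noindent\textbf{The linear bound.} Let $V=\hat X-\bar X$ and $g=\nabla V$. By \eqref{equ:cone2}, \eqref{equ:alpha}, \eqref{equ:trivial}, and \eqref{equ:sobolev},
\[
\|g\|_1+\frac\alpha2\|g\|_2^2\le9\lambda\|g\|_2+2\sigma\le26\lambda\|V\|_2+2\sigma\le572\lambda\tau+\frac12\|g\|_1+2\sigma .
\]
Therefore
\begin{equation}\label{equ:both}
\|g\|_1+\alpha\|g\|_2^2\lesssim\lambda\tau+\sigma .
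\end{equation}
Substituting this bound on $\|g\|_1$ into \eqref{equ:sobolev} proves \eqref{equ:linear}.

\medskip
\noindent\textbf{The square-root bound.} By \eqref{equ:trivial} and \eqref{equ:both}, we also have $\|g\|_1\le\sqrt2N\|g\|_2\lesssim\lambda N\cE$. So \eqref{equ:sobolev} gives $\|V\|_2\lesssim\|\cM V\|_2+N\cE$. Since $\|\cM V\|_2^2\le2\tau\|\cM V\|_2$, the bound \eqref{equ:bound2} follows once we know that
\begin{equation}\label{equ:residual}
\alpha\|\cM V\|_2\lesssim N^2\sqrt s .
\end{equation}
This is immediate if $\alpha\tau\le N^2\sqrt s$.

Suppose instead that $\hat X$ is a minimizer. Then every feasible $Y$ has $\cR_\alpha(Y)\ge\cR_\alpha(\hat X)\ge-24\lambda^2/\alpha$. By \eqref{equ:trivial}, the number $x=\alpha\|\nabla Y\|_2$ satisfies $x^2\le2\sqrt2Nx+48\lambda^2$, so $x\le3N+7\lambda\le10N\sqrt s$. Put $Z=(\hat X+\bar X)/2$ and $t=\|\cM V\|_2/(2\beta)$. Two applications of the parallelogram law give
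\[
\frac12\sum_{\pm}\|\cM(Z\pm tW)-y\|_2^2\le\|\cM Z-y\|_2^2+\frac14\|\cM V\|_2^2\le\tau^2 .
\]
Thus $Z$ and one of $Z\pm tW$ are feasible. Hence $\alpha t\le\alpha\|\nabla(tW)\|_2\le20N\sqrt s$, which gives \eqref{equ:residual}.\qed

\subsection{Proof of Theorem \ref{thm:3}}
It suffices to verify \eqref{equ:sobolev} and \eqref{equ:W} for the operator \eqref{equ:fourierM}. We use Hoeffding's inequality \cite{Hoeffding}: the average of $q$ independent random variables with values in $[-1,1]$ differs from its mean by more than $x$ with probability at most $2\exp(-qx^2/2)$.

\begin{lemma}\label{lem:sampling}
Let $\eta$ be a probability distribution on at most $d$ points, and let $\eta_m$ be the empirical distribution of $m$ independent samples from it. Let $\phi_1,\dots,\phi_d$ be complex functions on these points with $|\phi_p|\le1$. Suppose that $0<\epsilon\le1/2$, $\xi>0$, and
\[
m\ge C\epsilon^{-2}\left(\log(1/\epsilon)\log^2(4d)+\xi\right)
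\]
for a sufficiently large absolute constant $C$. Then, with probability exceeding $1-\exp(-\xi)$, every $f=\sum_pz_p\phi_p$ with $z\in\C^d$ satisfies
\[
\|f\|_{L_2(\eta)}\le10\|f\|_{L_2(\eta_m)}+\epsilon\|z\|_1 .
\]
\end{lemma}
\begin{proof}
By scaling, assume $\|z\|_1=1/\sqrt2$. Then $f$ is a convex combination of the $4d$ functions $\pm\phi_p,\pm i\phi_p$, which we call atoms. Put $L=\ln(4d)$, $J=\lceil\log(6/\epsilon)\rceil$, and $T=\{2^{-1},\dots,2^{-J}\}$.

For $t\in T$, let $\cG_t$ be the set of averages of $q=\lfloor5L/t^2\rfloor$ atoms, with repetitions allowed. Then $|\cG_t|\le\exp(5L^2/t^2)$. Every $f$ is uniformly within $t$ of some $\tilde f\in\cG_t$. Indeed, draw $q$ atoms independently according to their weights in $f$. By Hoeffding's inequality for the real and imaginary parts, their average misses $f$ by more than $t$ at some point with probability at most $4d\exp(-qt^2/4)<1$.

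For a fixed set $U$ of points,
\[
\mathbb{E}\exp(-m\eta_m(U))=\bigl(1-(1-\exp(-1))\eta(U)\bigr)^m\le\exp(-m\eta(U)/2).
\]
By Markov's inequality, $\eta(U)\le2\eta_m(U)+2x/m$ except with probability $\exp(-x)$. Apply this with $x=x_t:=6L^2/t^2+\xi$ to all sets $U=\{|\tilde f|>2t\}$, where $t\in T$ and $\tilde f\in\cG_t$. The total failure probability is at most $\sum_{t\in T}\exp(-L^2/t^2-\xi)<\exp(-\xi)$. Outside the failure event, the inclusions $\{|f|>3t\}\subset\{|\tilde f|>2t\}\subset\{|f|>t\}$ give
\begin{equation}\label{equ:levels}
\eta(|f|>3t)\le2\eta_m(|f|>t)+2x_t/m\qquad\text{for all }f\text{ and all }t\in T.
\end{equation}

For $0\le w\le1$, looking at the largest nonzero term of each sum, if any, shows that
\[
w^2\le9\cdot4^{-J}+36\sum_{t\in T}t^2\,\mathbf 1_{w>3t},\qquad\sum_{t\in T}t^2\,\mathbf 1_{w>t}\le\frac43w^2 .
\]
Take $w=|f|$, integrate, and use \eqref{equ:levels}. By the assumption on $m$,
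\[
\|f\|_{L_2(\eta)}^2\le\frac{\epsilon^2}{4}+96\|f\|_{L_2(\eta_m)}^2+\frac{432JL^2+24\xi}{m}\le96\|f\|_{L_2(\eta_m)}^2+\frac{\epsilon^2}{2}.
\]
Taking square roots finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:3}]
At most $8r$ nonzero frequencies have $[\omega]=r$, so $1/C_N\le C_0+8\sum_{r\le N/2}1/r\lesssim n$. Hence
\[
\eta(\omega)^{-1/2}\le B[\omega],\qquad B:=C_1\sqrt n,
\]
for an absolute constant $C_1\ge1$. Since $|(\cF W)_\omega|\le2/N$ and $[\omega]\le N/2$, property \eqref{equ:W} holds with $\beta=B$.

For an image $V$, put $f(\omega)=(\cF V)_\omega/(B\sqrt{\eta(\omega)})$ and $z=((\cF V)_0,\nabla V)\in\C^d$, where $d=2N(N-1)+1\ge N^2$. By Lemma \ref{lem:fourier}, $f=\sum_pz_p\phi_p$ for functions $|\phi_p|\le1$ that do not depend on $V$. By Parseval's identity and \eqref{equ:fourierM},
\[
B\|f\|_{L_2(\eta)}=\|V\|_2,\qquad B\|f\|_{L_2(\eta_m)}=\|\cM V\|_2,\qquad\|z\|_1\le\|V\|_2+\|\nabla V\|_1 .
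\]
Take $\epsilon=1/(53\lambda B)$. Then $\epsilon^{-2}\lesssim s\log^2(N)$, so \eqref{equ:m} allows us to apply Lemma \ref{lem:sampling}. With probability exceeding $1-\exp(-\xi)$,
\[
\|V\|_2\le10\|\cM V\|_2+\frac{\|V\|_2+\|\nabla V\|_1}{53\lambda}\qquad\text{for all }V.
\]
Since $\lambda\ge1$, rearranging gives \eqref{equ:sobolev}. The argument of Section \ref{sec:proof2} now applies unchanged.
\end{proof}

\section{Conclusions}\label{sec:conclusion}
The three reconstruction guarantees of An, Wu and Yuan follow from their cone constraint, the standard block argument, and a strong Sobolev inequality. That inequality has elementary proofs for both sampling strategies: a sum over Haar scales for RIP measurements, and a summation by parts with a union bound for Fourier measurements. Neither proof involves the penalty $\cR_\alpha$. They can therefore also be used for the TV model and for other models whose analysis quotes the inequality, such as the one in \cite{LCGHY}.

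\end{document}
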